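# Sliding Mode Control of Qubit Chains: Making Worst-Case Local Errors Add in Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $n$ qubits with nearest-neighbor controls of amplitude $u$ and nearest-neighbor Hamiltonian uncertainties of amplitude $\epsilon=\eta u$. The uncertainties may vary arbitrarily fast, involve a quantum environment of any finite dimension, and be chosen with full knowledge of the control. We prove that every nearest-neighbor Clifford+T circuit of depth $D$ and width $k\ge C\log^2(kD)$ can be run by a fixed open-loop control on $13k$ qubits in time $O(D/u)$. Its error is $O(\eta(\sqrt{kD}+k))$, in place of the usual $O(\eta kD)$. No measurement, reset, noiseless qubit or secret random bit is used during the run.

We then find the order of the largest measurement period in quantum sliding mode control, for small $\eta$, $n\ge C\log^2(1/\eta)$, ideal measurements and a fixed probability of failure $p_0\le 1/4$. Without recovery it is $p_0u/(n\epsilon^2)$, provided $n\le c\sqrt{p_0}/\eta$. With ideal recovery of $n/20$ encoded qubits it is $u/(\epsilon^2\log(u/\epsilon))$, provided that either $n\le\eta^{-1/3}$ or the uncertainty bound is imposed on time averages.

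## I. INTRODUCTION

Dong and Petersen [1], [2] introduced sliding mode control as a way to protect a quantum system from unknown but bounded Hamiltonian perturbations. Periodic projective measurements return the system to a chosen state, called the sliding mode. Since measurements are costly, the central design question is how rarely they can be made. For one qubit with uncertainty bound $\epsilon$ and allowed probability of failure $p_0$, the period found in [1] is $\arccos(1-2p_0)/\epsilon$; see also [3]. Multi-level systems, open systems and the protection of encoded information were left in [1] as directions for further work.

The scale $1/\epsilon$ comes from the linear accumulation of worst-case errors: $M$ errors of size $\eta$ can add up to $\eta M$ [4]. Recent worst-case bounds for gates [5] and circuits [6] account for cancellations at first order, but they still require $\eta M=O(1)$.

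The established ways around linear accumulation need further assumptions or resources. Dynamical decoupling [7] needs noise that is slow compared with the control, and optimized twirling [8] needs a model of the error. Random decoupling [9] and randomized compiling [10] give square-root accumulation, as do their single-realization versions [11], [12], but the errors must not be chosen in response to the random choices. Fault tolerance does handle worst-case Hamiltonian noise [13], [14], but it continually consumes measurements or fresh ancillas. Without these resources, Markovian depolarizing noise is known to limit the lifetime severely [15], [16].

In this paper we show that square-root accumulation can be achieved in the worst case, by a fixed and public control of bounded amplitude. The system twirls its errors using its own ancilla qubits, which are just as noisy as the data. For Clifford+T circuits whose width is at least polylogarithmic in their depth, the overhead in space and time is constant (Theorem 1).

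Under the size conditions in the abstract, this raises the scale of the measurement period from $1/\epsilon$ to $u/\epsilon^2$, and we prove that no control does better (Theorem 2). If an ideal recovery follows each measurement, a period of order $u/(\epsilon^2\log(u/\epsilon))$ suffices however long the chain is. A quantum environment forces this logarithm when the uncertainty is bounded on average, and also under a pointwise bound when $n\le(u/\epsilon)^{1/3}$ (Theorem 3).

Several ingredients come from earlier work. The masking combines the quantum one-time pad [17] with private circuits [18] and round-robin gates [19]. Labeling faults by their final syndromes is the viewpoint of spacetime codes [20], and our condition on the labels is a version of Rudin's $\Lambda(p)$ property [21]. We use the standard Markov chain for Pauli supports in random circuits [22] and inclusion–exclusion over fault paths [14]. The converse draws on entangling rates [23] and quantum hypothesis testing [24], [25].

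Section II gives the model and the problem. Section III describes the control, states the theorems and gives an example. Section IV contains the proofs, with two entropy lemmas deferred to the Appendix. Section V concludes.

## II. SLIDING MODES AND PROBLEM FORMULATION

### A. Quantum Control Model

A chain of $n$ qubits and an environment $E$ of arbitrary finite dimension evolve under

$$H(t)=\sum_{j=1}^n h_j(t)+H_E(t)+\sum_{j=1}^n\Delta_j(t).\tag{1}$$

The control term $h_j$ is any Hamiltonian on qubits $j,j+1$ with $\|h_j(t)\|\le u$; it includes the known free Hamiltonian. The uncertainty $\Delta_j$ acts on qubits $j,j+1$ and on $E$. For $j=n$, qubit $j+1$ is omitted. The term $H_E$ acts on $E$ and has no prescribed bound. All terms are locally integrable in time.

We call the uncertainty

- *bounded* if $\|\Delta_j(t)\|\le\epsilon$ for all $j,t$;
- *mean-bounded* if $\int_t^{t+1/u}\|\Delta_j(s)\|\,ds\le\epsilon/u$ for all $j,t$.

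The first class extends that of [1]. The second is larger and corresponds to the noise strength per location used in [13], [14]. Both cover stray fields, nearest-neighbor crosstalk, gate errors and non-Markovian couplings.

We put $\eta=\epsilon/u$ and $L=\log(1/\eta)$, with natural logarithms. The letters $C,c$ denote positive absolute constants that may change between occurrences. The Pauli matrices are $X,Y,Z$, and $S$ denotes von Neumann entropy. Standard entropy inequalities can be found in [26].

### B. Sliding Modes

A sliding mode is a subspace $\mathcal S$ of the state space of the chain. Let $\psi$ be a pure state of $\mathcal S$ and an untouched reference system, and let $E$ start in an independent state. If $\rho$ is the final state of the chain and the reference, the *probability of failure* is

$$1-\langle\psi|\rho|\psi\rangle .$$

It counts both leaving $\mathcal S$ and corrupting the stored state. For $\dim\mathcal S=1$ it is the quantity used in [1]. We constrain it at the end of each measurement period. In between, the control may move the state away from $\mathcal S$.

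### C. Problem Formulation

A period $T$ is *feasible* if some control on $[0,T]$ keeps the probability of failure at most $p_0$ for every $\psi$ and every uncertainty in the given class. The control is chosen first, so the uncertainty may depend on it. We study two problems.

1. *Detection only.* Here $n=13k$, and $\mathcal S$ consists of the states in which $12k$ designated ancillas equal $|0\rangle$. The ancillas are measured in the $Z$ basis at time $T$. Let $T_1^*$ be the supremum of the feasible periods.
2. *Detection and recovery.* We may choose any $\mathcal S$ of dimension at least $2^{n/20}$ and apply any recovery channel to the chain at time $T$. Let $T_2^*$ be the corresponding supremum.

As in [1], preparation, measurement and recovery are ideal. The uncertainty acts on all qubits throughout $[0,T]$.

## III. SLIDING MODE CONTROL BASED ON COHERENT MASKING

### A. General Method

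Let $G=G_D\cdots G_1$ be a circuit of depth $D$ on a chain of $k$ qubits. Its gates are $Z^{1/4}$, $X^{1/2}$ and nearest-neighbor controlled-$Z$ (CZ). These generate the Clifford+T gates.

Divide $13k$ qubits into $k$ consecutive cells. Cell $q$ contains a data qubit $d_q$ and ancillas $a_q^i,b_q^i$ for $1\le i\le6$. *Reservoir* $i$ is the ring

$$a_1^i,\dots,a_k^i,\ b_k^i,\dots,b_1^i .$$

Neighbors on this ring lie in the same cell or in adjacent cells. A *round* of a reservoir is a layer of two-qubit Clifford gates on its even edges followed by a layer on its odd edges. We fix $D$ rounds for each reservoir, as specified in Lemma 5.

For a computational basis state $y$ of the reservoirs, put $\alpha_q=\bigoplus_i a_q^i$ and $\beta_q=\bigoplus_i b_q^i$. The *mask* is the unitary

$$F=\sum_y|y\rangle\langle y|\otimes\bigotimes_{q=1}^k X_{d_q}^{\alpha_q}Z_{d_q}^{\beta_q}.\tag{2}$$

Let $F_i$ be the same operator with reservoir $i$ omitted from the sums. The control has four steps.

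1. Apply $F$.
2. For $r=1,\dots,D$, first apply $FG_rF^\dagger$. Then, for each $i$ in turn, apply $F_iF^\dagger$, round $r$ of reservoir $i$, and $FF_i^\dagger$.
3. Undo the reservoir rounds in reverse order in the same way, without the layers $G_r$.
4. Apply $F^\dagger$.

Without uncertainty the result is $G$ on the data and the identity on the reservoirs. We call Steps 2 and 3 the *main stage*.

Each operation above is a constant-depth circuit of *elementary gates*, meaning gates on at most three qubits within two adjacent cells. We use the following decompositions.

- $F$ consists of CZ and CNOT gates controlled by the ancillas.
- In each cell, $F_iF^\dagger$ acts as $(-1)^{b^i\alpha}X^{a^i}Z^{b^i}$. It too consists of CZ and CNOT gates.
- In $G_r$ we treat the $Z$-diagonal gates first. Conjugation by $F$ replaces each data bit $d$ in their phases by $d\oplus\alpha$. A CZ gate then becomes a product of CZ gates. A $Z^{1/4}$ gate becomes a product of diagonal gates on at most three qubits, because for bits $z_i$,
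$$\bigoplus_i z_i\equiv\sum_i z_i-2\sum_{i<j}z_iz_j+4\sum_{i<j<l}z_iz_jz_l\pmod 8 .$$
The $X^{1/2}$ gates are treated likewise, using the $X$ basis of the data and $\beta$ in place of $\alpha$.

To execute an elementary gate, we swap its qubits together, apply a bounded sequence of nearest-neighbor gates to those qubits alone, and undo the swaps. These two-qubit gates are applied one at a time, each in time at most $\pi/u$. Elementary gates run in parallel only if an idle cell separates them. Steps 1 and 4, and each value of $r$ in Steps 2 and 3, thus take time $O(1/u)$. By idling if necessary, each takes at least $1/u$.

### B. The Design of the Measurement Period

Our first result bounds the error of this control.

**Theorem 1.** *Let $D\ge2$ and $k\ge C\log^2(kD)$. The reservoir rounds can be chosen, depending only on $k$ and $D$, so that the following holds for every circuit $G$ as above. The control lasts at most $CD/u$. For every mean-bounded uncertainty, there is a unitary $U_E$ on $E$ such that the propagator $U$ of (1) satisfies*

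$$\big\|U(\psi\otimes|0\rangle)-\big((G\otimes U_E)\psi\big)\otimes|0\rangle\big\|\le C\eta\big(\sqrt{kD}+k\big)\tag{3}$$

*for every unit vector $\psi$ of the data and $E$.*

The case $G=I$ gives a measurement period of optimal order.

**Theorem 2.** *Let $0<p_0\le1/4$, $n=13k$ and $CL^2\le n\le c\sqrt{p_0}/\eta$. For either class of uncertainties,*

$$c\,\frac{p_0u}{n\epsilon^2}\le T_1^*\le C\,\frac{p_0u}{n\epsilon^2}.\tag{4}$$

With recovery, the period no longer decreases with the length of the chain.

**Theorem 3.** *Let $\eta\le c$, $n\ge CL^2$ and $\eta^2\le p_0\le1/4$. For mean-bounded uncertainties,*

$$c\,\frac{u}{\epsilon^2\log(u/\epsilon)}\le T_2^*\le C\,\frac{u}{\epsilon^2\log(u/\epsilon)}.\tag{5}$$

*For bounded uncertainties, (5) holds if also $n\le\eta^{-1/3}$. For larger $n$, the lower bound in (5) still holds and $T_2^*\le Cu/\epsilon^2$.*

*Remark 1.* Table I compares these periods with those possible when all $h_j=0$. The first uncontrolled entry follows by applying $\epsilon\sum_q Z_{d_q}$ to the data state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$. The second follows by swapping every qubit into $E$. For $n=1$, control cannot reduce the worst-case deviation from the nominal trajectory, since the uncertainty set is unchanged in the interaction picture. The gain therefore has no counterpart for a single qubit.

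**Table I.** Measurement periods under the conditions for (4) and (5).

| Task | Without control | Best bounded control |
|---|---|---|
| Detection only | $O(\sqrt{p_0}/(n\epsilon))$ | $\Theta(p_0u/(n\epsilon^2))$ |
| Detection and recovery | $O(1/\epsilon)$ | $\Theta(u/(\epsilon^2\log(u/\epsilon)))$ |

*Remark 2.* The reservoir rounds are obtained by the probabilistic method. A random choice works with probability at least $2/3$. It then works simultaneously for all circuits of the given size, all $\eta$ and all uncertainties, including those designed after the choice is published. We have not optimized the constants.

### C. An Illustrative Example

Suppose that a data qubit suffers two small errors $e^{-i\theta_1Z}$ and $e^{-i\theta_2Z}$. Conjugating the second by $X^a$, for a known bit $a$, gives the total angle $\theta_1+(-1)^a\theta_2$. The uncertainty can choose the signs so that the angles add.

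Now replace $a$ by a qubit in the state $|+\rangle$. The first-order error vector is

$$-iZ\psi\otimes\big(\theta_1|+\rangle+\theta_2|-\rangle\big),$$

whose norm is $\sqrt{\theta_1^2+\theta_2^2}$ for every choice of signs.

Repeating this directly would require a new noiseless ancilla for each error location. Theorem 1 obtains the same effect, to all orders, by reusing $12k$ noisy ancillas. For example, take $k$ of order $L^2$ and a fixed target accuracy. The linear bound permits depth of order $1/(\eta L^2)$, whereas (3) permits depth of order $1/(\eta^2L^2)$.

## IV. PROOF OF THEOREMS

We rescale time so that $u=1$ and $\epsilon=\eta$. Theorem 1 is proved in three steps: (I) every fault acts nontrivially on the reservoirs; (II) the resulting labels satisfy few linear relations; (III) this controls the whole Dyson series. The same steps give the lower bounds in Theorems 2 and 3. For the upper bounds we construct uncertainties that reduce purity or raise entropy under every control.

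### A. Proof of Theorem 1

Put $M=kD$. Expand $\Delta_j=\sum_P P\otimes B_{j,P}$ in Pauli operators on its qubits, so that $\|B_{j,P}\|\le\|\Delta_j\|$. Let $U_E(t)$ be generated by $H_E+\sum_jB_{j,I}$, and let $V(t)$ be generated by the control. Let $\tilde H(t)$ be the Hamiltonian in the interaction picture of $V\otimes U_E$.

Let $R_r$ be the product of the first $r$ rounds of all reservoirs. Let $W_q$ be the set of ancillas within a fixed, sufficiently large number of cells of $q$. A *fault type* is a triple $f=(r,q,Q)$, where $0\le r<D$, $1\le q\le k$, and $Q$ is a non-identity Pauli operator on $W_q$. Put $Q_f=R_r^\dagger QR_r$.

**Lemma 4.** *There is an absolute constant $K$ such that there are at most $KM$ fault types and, during the main stage,*

$$\tilde H(t)=\sum_fQ_f\otimes B_f(t),\qquad\int\|B_f(t)\|\,dt\le K\eta .\tag{6}$$

*The operators $B_f$ act on the data and $E$. If all layers of $G$ are empty, each $B_f$ acts on at most $K$ data qubits.*

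*Proof.* Between elementary gates, $V=F'(R'\otimes G')$. Here $G'$ is a completed part of $G$, and $R'$ is some $R_r$ followed by part of the next round. The remaining factor has the form $F'=\sum_y|y\rangle\langle y|\otimes V_y$, with one of three possibilities:

1. $V_y=\pm X^{\alpha'}Z^{\beta'}$, where $\alpha',\beta'$ contain the full contributions of at least five reservoirs.
2. $V_y=\Lambda_yX^\alpha Z^\beta$, where $\Lambda_y$ is $Z$-diagonal and depends only on the $a$ bits.
3. $V_y=\Lambda_yX^\alpha Z^\beta$, where $\Lambda_y$ is $X$-diagonal and depends only on the $b$ bits.

Let $P=P_{\rm res}\otimes P_{\rm dat}$ be a non-identity Pauli operator of weight at most five. We claim that

$$\operatorname{tr}_{\rm res}(F'^\dagger PF')=\sum_y\langle y|P_{\rm res}|y\rangle\,V_y^\dagger P_{\rm dat}V_y=0.\tag{7}$$

If $P_{\rm dat}=I$, this follows from $\operatorname{tr}P_{\rm res}=0$. Otherwise $P$ touches at most four reservoirs, so some reservoir $i$ is untouched and contributes in full. In case 1, the sum over its bits is a complete Pauli twirl of $P_{\rm dat}$, which vanishes.

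In case 2, the sum over the $b^i$ bits retains only the diagonal part of $\Lambda_y^\dagger P_{\rm dat}\Lambda_y$. This is zero unless $P_{\rm dat}$ is diagonal. If it is diagonal, it commutes with $\Lambda_y$, and the sum over the $a^i$ bits vanishes. Case 3 is symmetric. This proves (7).

Now take a non-identity Pauli operator on two neighboring qubits at any instant. Conjugate it back to the start of the running elementary gates, of which it meets at most one. The unfinished two-qubit gate adds at most one qubit to its support. Completed swaps add none, and the gate on three qubits adds at most two. The result is traceless and supported on at most five qubits.

By (7), further conjugation by $F'$ gives a sum of terms $Q\otimes A_Q$ with $Q\ne I$ on the reservoirs and $\|A_Q\|\le1$. These terms are supported within a bounded distance of the original operator, since $F'$ is a constant-depth local circuit. Conjugation by the partial Clifford round preserves these properties. Conjugation by $R_r\otimes G'$ then gives the form (6).

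Each fault type receives contributions from boundedly many $\Delta_j$ during a bounded time, which gives the integral bound. If $G'=I$ throughout, the data operators remain local. ∎

Define the *label* $y_f\in\mathbb F_2^{12k}$ by $Q_f|0\rangle\propto|y_f\rangle$. For uniform $x\in\mathbb F_2^{12k}$ and even $p$, put

$$\Gamma(x)=\sum_f(-1)^{x\cdot y_f},\qquad m_p=(\mathbb E_x\Gamma^p)^{1/p}.$$

Thus $m_p^p$ counts the ordered $p$-tuples of fault types whose labels sum to zero.

**Lemma 5.** *Choose all reservoir gates independently and uniformly from the two-qubit Clifford group. With probability at least $2/3$,*

$$m_p\le C\big(\sqrt{pM}+k+p^3\log^2M\big)\tag{8}$$

*for every even $p\ge2$ with $4p\log M\le k$.*

*Proof.* The number $(-1)^{x\cdot y_f}$ is the commutation sign of $Q$ with the Pauli string $R_rZ^xR_r^\dagger$. Summing over $Q$ gives $\Gamma=\sum_v\varphi_v$, where $v=(r,q)$ and

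$$\varphi_v=4^{|W_q|}\,\mathbf 1\big[R_rZ^xR_r^\dagger\text{ is the identity on }W_q\big]-1 .$$

We estimate the norm $\|\Gamma\|_p$ over $x$ and the gates jointly.

*The support process.* Call a qubit *vacant* after a given layer if the evolved string is the identity there. A uniform Clifford gate fixes the identity. Up to sign, it sends each other two-qubit Pauli operator to a uniform one of the 15 non-identity ones.

The vacancy pattern therefore has the following law. Each gate independently marks both outputs with probability $3/5$, only the left with probability $1/5$, and only the right with probability $1/5$. If both inputs are vacant, so are both outputs. Otherwise the non-vacant outputs are exactly the marked ones.

Fix a qubit $j$ and a layer, and put $J_0=\{j\}$. Going back one layer at a time, let $J_{\ell+1}$ consist of the inputs of those gates having a marked output in $J_\ell$. Then $j$ is vacant exactly when all of $J_\ell$ was vacant $\ell$ layers earlier.

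For $1\le\ell<k$, a nonempty $J_\ell$ is an arc formed by the inputs of $g\le\ell$ consecutive gates. In the preceding layer, $g-1$ gates have both outputs in this arc and two gates have one. Hence $g$ changes to $g-1+\mathrm{Bin}(2,4/5)$. The expectation of $4^{-g}$ is thereby multiplied by $\lambda=16/25$. Since $J_1$ has two elements with probability $4/5$ and is otherwise empty,

$$\mathbb E\big[2^{-|J_\ell|};\,J_\ell\ne\emptyset\big]\le\lambda^\ell\qquad(\ell\le k).\tag{9}$$

At any layer, a fixed set $J$ in one reservoir is vacant with probability at most $2^{-|J|}$. Indeed, for fixed gates the string is uniform among $2^{2k}$ commuting strings, of which at most $2^{2k-|J|}$ can be supported outside $J$. Later marks are independent of the earlier pattern. By (9), the events "$j$ is vacant" and "$J_\ell=\emptyset$" thus differ with probability at most $\lambda^\ell$.

*Local approximation.* Let $\ell\le k$. If $\ell\le2r$, define $\varphi_v^\ell$ by replacing the first event with the second for each $j\in W_q$. If $\ell>2r$, put $\varphi_v^\ell=\varphi_v$. Then

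$$\Pr(\varphi_v\ne\varphi_v^\ell)\le C\lambda^\ell .\tag{10}$$

Regard the bits of $x$ as located at $r=0$. The variable $\varphi_v^\ell$ depends only on marks and bits within distance $\ell+C$ of $v$.

If the initial string were uniform among all Pauli strings, $\varphi_v$ would have mean zero and (10) would still hold. For $\ell\le2r$, the law of $\varphi_v^\ell$ does not depend on the initial string. Therefore $|\mathbb E\varphi_v|\le C\lambda^{\min(2r,k)}$. As $k\ge8\log M$, it follows that $|\mathbb E\Gamma|\le Ck$.

*Moments.* Take $\ell=\lceil3p\log M\rceil\le k$ and $\Gamma^\ell=\sum_v\varphi_v^\ell$. By (10) and $\lambda^3<1/e$,

$$\|\Gamma-\Gamma^\ell\|_p\le CM\lambda^{\ell/p}\le C .$$

If $v,v'$ are at a large distance $z$, their approximations at depth $\min(\ell,\lfloor z/2\rfloor-C)$ are independent. Hence $|\operatorname{Cov}(\varphi_v^\ell,\varphi_{v'}^\ell)|\le C\lambda^{z/2}$ for all $z$. The variance of any partial sum of $\Gamma^\ell$ is therefore at most $C$ times its number of terms.

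Partition the $(r,q)$ grid into squares of side $C\ell$, colored by the parities of their two indices. Sums over squares of the same color are independent, and each is bounded by $C\ell^2$. Bernstein's inequality [27] states that independent centered variables with $|\chi_i|\le b$ satisfy

$$\Big\|\sum\chi_i\Big\|_p\le C\Big(\sqrt{p\textstyle\sum\operatorname{Var}\chi_i}+pb\Big).$$

Applying it to each color gives $\|\Gamma\|_p\le C(\sqrt{pM}+k+p\ell^2)$.

Finally, Markov's inequality gives $\Pr(m_p>2\|\Gamma\|_p)\le2^{-p}$ over the choice of gates. These bounds sum to $1/3$ over even $p\ge2$. ∎

From now on we fix gates satisfying (8), and put

$$\gamma_w=\frac{(K\eta\,m_{2w})^w}{w!}.$$

Each factor $Q_f\otimes B_f(t)$ in a term of the Dyson series is called a *fault*. The series converges absolutely, so its terms may be regrouped.

**Lemma 6.** *Let the reservoirs start in $|0\rangle$, with any state of the data and $E$.*

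*(i) At all times, the term of order $w$ in the Dyson series of (6) has norm at most $\gamma_w$.*

*(ii) Let several disjoint blocks, each with a Hamiltonian of the form (6), share one environment. For any set $\mathcal A$ of blocks, the sum of the terms having more than $w$ faults in every block of $\mathcal A$ has norm at most $(K^2\eta M\gamma_w)^{|\mathcal A|}$.*

*Proof.* (i) Faults $f_1,\dots,f_w$ leave the reservoirs in the basis state $|y_{f_1}+\dots+y_{f_w}\rangle$. Let $N(y)$ count the ordered tuples with sum $y$. This set of tuples is invariant under permutations. The component along $|y\rangle$ therefore has norm at most

$$\sum_{y_{f_1}+\dots+y_{f_w}=y}\ \int_{t_1<\dots<t_w}\prod_i\|B_{f_i}(t_i)\|\,dt_i\le\frac{(K\eta)^w}{w!}N(y).\tag{11}$$

Different components are orthogonal, and $\sum_yN(y)^2=m_{2w}^{2w}$. This proves (i).

(ii) For each block of $\mathcal A$, fix the time and type of its $(w+1)$st fault. Number the blocks so that these times satisfy $t_1<\dots<t_{|\mathcal A|}$. Let $\mathcal F_i$ list the times and types of the first $w$ faults in block $i$.

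Sum over all other faults. This produces unitary evolution between the specified faults, with the Hamiltonian of block $i$ switched on only after $t_i$.

Consider the vector just before $t_i$, summed and integrated over $\mathcal F_1,\dots,\mathcal F_i$. We claim that its norm is at most $\gamma_w^i$ times the product of the norms of the other specified faults applied so far.

To prove this by induction, first fix $\mathcal F_i$. The claim for $i-1$ bounds the sum over $\mathcal F_1,\dots,\mathcal F_{i-1}$, because the subsequent operators do not depend on those lists. Just before $t_i$, only the faults in $\mathcal F_i$ have acted on the reservoirs of block $i$. These reservoirs are therefore in the basis state given by the sum of their labels. The argument of (11) applies and supplies one more factor $\gamma_w$.

Summing and integrating each $(w+1)$st fault now contributes at most $KM\cdot K\eta$. ∎

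*Proof of Theorem 1.* Dropping $\tilde H$ during Steps 1 and 4 changes the final vector by at most $C\eta k$.

For the main stage, take $w=\lceil\log_2M\rceil$. The hypothesis on $k$ makes (8) available for even $p\le2w$. Since $\log^5M\le C\sqrt M$, it gives $m_{2v}\le C\sqrt v(\sqrt M+k)$ for $1\le v\le w$. Thus $\gamma_v\le z^v$ with $z=C\eta(\sqrt M+k)$.

If $z>1/2$, then (3) is trivial after enlarging its constant. Otherwise, use Lemma 6(i) for orders up to $w$, and Lemma 6(ii) with one block for the remainder. The interaction-picture state moves by at most

$$\sum_{v=1}^wz^v+K^2\eta M2^{-w}\le2z+K^2\eta .$$

This proves (3). ∎

### B. Proof of Theorem 2

*Lower bound.* Apply Theorem 1 to the empty circuit with $D=\lfloor c_1p_0/(k\eta^2)\rfloor$, including the reference in $E$. For a small constant $c_1$ and suitable constants in the hypotheses, we have $D\ge k$ and $k\ge C\log^2(kD)$. The square of (3) is then at most $p_0$, and the control lasts at least $D$.

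*Upper bound.* Fix any control and a small constant $\tau$. On an interval of length $\tau$, apply the bounded uncertainty $\frac\eta2\sum_a\xi_a\sigma_a$. Here $\sigma_a$ ranges over the $3n$ single-qubit Pauli operators, and the $\xi_a$ are independent uniform signs.

Let $U_\xi$ be the propagator and $\rho$ the state at the start of the interval. Put $\rho_\xi=U_\xi\rho U_\xi^\dagger$ and $\rho'=\mathbb E\rho_\xi$. Treating $\xi_a$ as a real parameter gives

$$\frac{\partial\rho_\xi}{\partial\xi_a}=-\frac{i\eta}2\int_0^\tau\big[U_\xi(\tau,t)\sigma_aU_\xi(\tau,t)^\dagger,\rho_\xi\big]\,dt .$$

By locality, $\|[H(t),\sigma_a]\|\le6$, so the conjugated operator is within $6\tau$ of $\sigma_a$. Varying $\xi_a$ in $[-1,1]$ changes $U_\xi$ by at most $\eta\tau$. Integration over $\xi_a$ therefore yields

$$\mathbb E[\xi_a\rho_\xi]=-\frac{i\eta\tau}2\big([\sigma_a,\rho']+\mathcal E_a\big),\qquad\|\mathcal E_a\|_2\le\|\mathcal E_a\|_1\le C\tau .\tag{12}$$

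Use fresh signs in each of $\lfloor T/\tau\rfloor$ intervals, starting from a pure state. The purity of the averaged state cannot increase. If $T$ is feasible, the final purity, and hence every earlier one, is at least $(1-p_0)^2\ge9/16$. For the three Pauli operators on qubit $j$, it follows that

$$\sum_a\|[\sigma_a,\rho']\|_2^2=8\operatorname{tr}\rho'^2-4\operatorname{tr}\big[(\operatorname{tr}_j\rho')^2\big]\ge\tfrac12 .$$

For small $\tau$, Bessel's inequality and (12) give

$$\operatorname{tr}\rho^2-\operatorname{tr}\rho'^2\ge\sum_a\|\mathbb E[\xi_a\rho_\xi]\|_2^2\ge cn\eta^2 .$$

The total loss of purity is at most $2p_0$. Hence $T\le\tau+Cp_0/(n\eta^2)$, and the hypothesis on $n$ absorbs the first term. ∎

This upper bound uses only classical fields. It applies to every sliding mode, including a single state.

### C. Proof of the Lower Bound in Theorem 3

Take

$$w=\lceil4L\rceil,\qquad k=\lceil200L^2\rceil,\qquad D=\lfloor c_2/(\eta^2L)\rfloor .$$

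For small $\eta$ we have $M\le\eta^{-3}$, and Lemma 5 gives $m_{2w}\le C\sqrt{wM}$. If $c_2$ is small enough,

$$\gamma_w\le\big(C\eta\sqrt{M/w}\big)^w\le e^{-w}\le\eta^4,\qquad\zeta:=K^2\eta M\gamma_w\le K^2\eta^2 .$$

Divide the chain into $J=\lfloor n/(13k+1)\rfloor$ blocks of $13k$ qubits, separated by idle qubits that we count as part of $E$. Each $\Delta_j$ then meets at most one block. There are $N=Jk\ge n/14$ data qubits.

For all large $N$, there is a quantum code on $N$ qubits that encodes at least $0.9N$ qubits and corrects arbitrary errors on $\lfloor N/1000\rfloor$ qubits [28]. Encode the data with such a code, put the ancillas in $|0\rangle$, and apply $F$ to every block. The resulting subspace is our sliding mode, and its dimension exceeds $2^{n/20}$.

The control runs the main stage with empty layers in every block. The recovery removes the masks, discards the ancillas, corrects the data and re-encodes it.

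In a Dyson term, call a block *bad* if it has more than $w$ faults. Put $b=\lfloor J/2000\rfloor$. By Lemma 4, a term with at most $b$ bad blocks affects at most $bk+KwJ\le N/1000$ data qubits. The sum of all such terms is therefore corrected exactly.

For the other terms, let $\nu$ be the number of bad blocks and use

$$\mathbf 1[\nu>b]=\sum_{a>b}(-1)^{a-b-1}\binom{a-1}b\binom\nu a .$$

By Lemma 6(ii), their sum has norm at most

$$\sum_{a>b}2^a\binom Ja\zeta^a\le\sum_{a>b}(4000e\zeta)^a\le\eta .$$

The probability of failure is thus at most $\eta^2\le p_0$, and the control lasts at least $D$. ∎

### D. Proof of the Upper Bounds in Theorem 3

We need two lemmas, proved in the Appendix. Their constants do not depend on dimension.

**Lemma 7.** *For every $\delta\in(0,1]$ there is $\kappa>0$ such that the following holds for all sufficiently small $\theta>0$. Let $\rho$ be a state and $\sigma$ a Hermitian unitary with $\|\rho-\sigma\rho\sigma\|_1\ge\delta$. Then at least one of these alternatives holds:*

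*(a) There are $\rho_\pm\ge0$ with $\rho_++\rho_-=\rho$ and*
$$S\big(e^{-i\theta\sigma}\rho_+e^{i\theta\sigma}+e^{i\theta\sigma}\rho_-e^{-i\theta\sigma}\big)\ge S(\rho)+\kappa\theta^{1.1}.$$

*(b) There is $0\le\Pi\le I$ with $\operatorname{tr}(\Pi\sigma\rho\sigma)\ge\kappa$ and $\operatorname{tr}(\Pi\rho)\le\theta^\kappa$.*

**Lemma 8.** *Suppose that (b) holds and $\theta^\kappa+2\vartheta\le1$. Let $U_\pm$ be unitaries with $\|U_\pm-I\|\le\vartheta$ and $\|(U_+-U_-)/(2\vartheta)+i\sigma\|\le\kappa/4$. Then*

$$S\Big(\tfrac12\sum_\pm U_\pm\rho U_\pm^\dagger\Big)-S(\rho)\ge\vartheta^2\Big(\frac\kappa2\log\frac1{\theta^\kappa+2\vartheta}-2\Big).$$

Fix a sliding mode of dimension $d\ge2^{n/20}$, a control and a recovery. Start from a state maximally entangled with a $d$-dimensional reference. Let $A$ denote the chain together with the reference. The environment starts in a pure state, so it always purifies $A$. It implements random signs by coupling to fresh qubits in the state $|+\rangle$.

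*An entropy threshold.* Suppose that $S(A)$ reaches $n\log2$, and switch off the uncertainty. The coherent information $S(\text{chain})-S(A)$ is then nonpositive. The remaining control and the recovery cannot increase it.

On the other hand, fidelity at least $3/4$ with the initial state implies coherent information at least $\frac12\log d-\log2>0$. To see this, map the output into the $d$-dimensional sliding mode, twirl it to an isotropic state, and use convexity of coherent information. Thus $S(A)<n\log2$ throughout any feasible period, for every uncertainty.

*Many qubits can be attacked below the threshold.* Strong subadditivity and the chain rule give

$$\sum_jS(j\,|\,A\setminus j)\le S(A)-\log d\le\tfrac{19}{20}n\log2 .$$

Each term lies in $[-\log2,\log2]$, so at least $n/80$ terms are at most $\frac{39}{40}\log2$. Twirling qubit $j$ by its Pauli operators makes its conditional entropy equal to $\log2$. By the Alicki–Fannes continuity inequality, there is an absolute $\delta>0$ such that the state $\rho$ of $A$ has the following property:

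$$\text{at least }n/80\text{ qubits carry a Pauli operator }\sigma\text{ with }\|\rho-\sigma\rho\sigma\|_1\ge\delta .\tag{13}$$

*Bounded uncertainties, all $n$.* Use the random fields of Section IV-B. Superadditivity of mutual information for independent inputs, followed by Pinsker's inequality, gives

$$S(\rho')-S(\rho)=I(\xi;A)\ge\sum_aI(\xi_a;A)\ge\tfrac12\sum_a\|\mathbb E[\xi_a\rho_\xi]\|_1^2 .$$

Choose $\tau$ small compared with $\delta$. By (12), and (13) applied to $\rho'$, the right side is at least $cn\eta^2$. The threshold therefore forces $T\le C/\eta^2$.

For the sharper bounds, it suffices to gain entropy $cn\eta^2L$ in each interval of length two. We apply Lemma 7 with $\theta=\eta^{3/2}$.

Since $E$ purifies $A$, the decomposition in (a) is induced by a two-outcome measurement on $E$. After adding an ancilla, this is the measurement of an observable $B$ with $B^2=I$. The unitary $e^{-i\theta\sigma\otimes B}$ then realizes (a) and gains at least $\kappa\eta^{1.65}$.

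*Mean-bounded uncertainties.* At the middle of each interval, apply instantaneous kicks in succession to $\lceil n/80\rceil$ distinct qubits. Before each kick, (13) supplies an unused qubit to which Lemma 7 applies.

In case (a), use the kick just described. In case (b), use $e^{\mp i\eta\sigma}$ with a random sign, and apply Lemma 8 with $\vartheta=\eta$. Either kick gains at least $c\eta^2L$.

Each qubit receives a total angle of at most $\eta$. The attack is therefore a limit of mean-bounded attacks by short pulses. The probability of failure is continuous in this limit, so $T\le C/(\eta^2L)$.

*Bounded uncertainties, $n\le\eta^{-1/3}$.* Fix a small constant $\tau\le\kappa/32$, and shift time so that the interval starts at zero. We construct the attack one qubit at a time.

For a set $\mathcal J$ of qubits with chosen Pauli operators $\sigma_j$, apply $\eta\sum_{j\in\mathcal J}\xi_j\sigma_j$ on $[0,\tau]$ with random signs. Call the resulting state $\rho_{\mathcal J}$. Start with $\mathcal J=\emptyset$. As long as $|\mathcal J|<n/80$, use (13) to choose a Pauli operator $\sigma$ on a qubit $j\notin\mathcal J$, and apply Lemma 7 to $\rho_{\mathcal J}$.

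In case (a), apply $\eta\sigma\otimes B$ during $[\tau,\tau+\sqrt\eta]$. The control moves $\sigma$ by at most $4\sqrt\eta$ in that time. Up to the control unitary, this implements $e^{-i\theta\sigma\otimes B}$ with error $O(\eta^2)$. Since $\dim A\le4^n$, Fannes' inequality bounds the entropy gain below by

$$\kappa\eta^{1.65}-C\eta^2(n+L)\ge n\eta^2L .$$

This completes the attack for the interval.

In case (b), add $j$ to $\mathcal J$. For fixed earlier signs $\xi$, this multiplies the propagator on the left by

$$U_{\xi,\pm}=\mathcal T\exp\Big(\mp i\eta\int_0^\tau U_\xi(\tau,t)\,\sigma\,U_\xi(\tau,t)^\dagger\,dt\Big).$$

Let $U_\pm$ be the same expression with $\xi=0$. The two integrands differ by at most $2n\eta$. Averaging over the new sign cancels all odd orders of the corresponding channels. Hence

$$\Big\|\rho_{\mathcal J\cup\{j\}}-\tfrac12\sum_\pm U_\pm\rho_{\mathcal J}U_\pm^\dagger\Big\|_1\le Cn\eta^3 .$$

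The integrand defining $U_\pm$ is within $4\tau$ of $\sigma$, so Lemma 8 applies with $\vartheta=\eta\tau$. Together with Fannes' inequality, it gives

$$S(\rho_{\mathcal J\cup\{j\}})-S(\rho_{\mathcal J})\ge c\eta^2L-Cn\eta^3(n+L)\ge\tfrac c2\eta^2L .$$

Either case (a) eventually occurs, or case (b) occurs at least $n/80$ times. In both events the interval gains entropy at least $cn\eta^2L$. Hence $T\le C/(\eta^2L)$. ∎

## V. CONCLUSIONS

Worst-case local Hamiltonian errors need not accumulate linearly. For Clifford+T circuits of at least polylogarithmic width, a fixed control with constant overhead makes them add in quadrature, apart from a term proportional to the width. In the regimes of Theorems 2 and 3, this determines the optimal order of the measurement period for encoded information in an open chain of qubits.

The following questions remain open.

1. Can the reservoir rounds be constructed explicitly, with practical constants?
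2. Is the logarithm in (5) necessary for pointwise bounded uncertainties when $n>\eta^{-1/3}$? Our bounds differ by this factor there.
3. Can the logarithm be removed for classical uncertainties? Our converse uses an environment that holds a purification.
4. Which of these periods can be retained when measurement and recovery are also noisy?

## APPENDIX: PROOF OF LEMMAS 7 AND 8

*Proof of Lemma 7.* By compactness, both alternatives are closed conditions on $\rho$. After halving $\delta$, we may therefore assume that $\rho$ is invertible.

Let $\lambda_a$ be its eigenvalues, and write matrices in its eigenbasis. As in [24], give the pair $(a,b)$ probability $\lambda_a|\sigma_{ab}|^2$. Put $r=\lambda_b/\lambda_a$, so that $\mathbb Er=1$. We have

$$\frac{\delta^2}4\le\|\rho^{1/2}-\sigma\rho^{1/2}\sigma\|_2^2=2\,\mathbb E\big[(1-\sqrt r)^2;\,r<1\big].$$

Put $\delta'=\delta^2/16$ and $r_0=\theta^{1/30}$. One of the following two cases must occur.

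*Case 1: $\Pr(r\le r_0)\ge\delta'$.* Let $\omega=1/\log(1/r_0)$. For small $\theta$, we have $r^\omega\le1+\omega r$ for all $r$, and $r^\omega\le1/2$ for $r\le r_0$. Hence

$$\operatorname{tr}\big[(\sigma\rho\sigma)^{1-\omega}\rho^\omega\big]=\mathbb Er^\omega\le1+\omega-\delta'/2\le1-\delta'/4 .$$

For positive operators $P,Q$, the inequality of [25] states that

$$\operatorname{tr}P(I-\Pi)+\operatorname{tr}Q\Pi\le\operatorname{tr}P^{1-\omega}Q^\omega ,$$

where $\Pi$ projects onto the positive part of $P-Q$. Take $P=\sigma\rho\sigma$ and $Q=\nu\rho$, with $\nu^\omega=1+\delta'/8$. The right side is at most $1-\delta'/8$. Thus

$$\operatorname{tr}(\Pi\sigma\rho\sigma)\ge\delta'/8,\qquad\operatorname{tr}(\Pi\rho)\le1/\nu=r_0^{\log(1+\delta'/8)},$$

which gives (b).

*Case 2: $\mathbb E[(1-\sqrt r)^2;\,r_0<r<1]\ge\delta'$.* Put $x_{ab}=\log(\lambda_a/\lambda_b)$, and define a Hermitian matrix by

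$$B_{ab}=i\,x_{ab}e^{-|x_{ab}|}\sigma_{ab}.$$

We can write $xe^{-|x|}=\int\mu(t)e^{itx}dt$ with $|\mu(t)|=2|t|/(\pi(1+t^2)^2)$. Thus $B=i\int\mu(t)\rho^{it}\sigma\rho^{-it}dt$, and $\|B\|\le2/\pi$.

Put $\Xi=\rho^{1/2}B\rho^{1/2}$ and $\Upsilon=-i[\sigma,\Xi]$. Then $-\rho\le\Xi\le\rho$ and $\|\Upsilon\|_1\le2$. Define

$$\rho_{s,v}=(1-s)\rho+s\,\sigma\rho\sigma+v\Upsilon,\qquad v_s=\sqrt{s(1-s)} .$$

For $|v|\le v_s$, this is the state in (a) for the angle $\arcsin\sqrt s$ and the decomposition $\rho_\pm=(\rho\pm v\Xi/v_s)/2$. In particular it is positive.

Write $S(s,v)=S(\rho_{s,v})$. Direct differentiation gives

$$g:=\partial_vS(0,0)=-\operatorname{tr}(\Upsilon\log\rho)=\mathbb E\big[\sqrt r\,x^2e^{-|x|}\big].$$

For $r<1$ we have $x=-\log r\ge1-\sqrt r$. Therefore $\delta'\theta^{1/20}\le g\le1$.

If $|v|\le v_s/2$, positivity gives $\pm\Upsilon\le(2/v_s)\rho_{s,v}$. Let $\mathcal D$ be the derivative of the matrix logarithm at $\rho_{s,v}$. This map is positive and self-adjoint, and it sends $\rho_{s,v}$ to $I$. Hence $\|\mathcal D\Upsilon\|\le2/v_s$, and

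$$|\partial_v^2S|=|\operatorname{tr}(\Upsilon\,\mathcal D\Upsilon)|\le\frac4{v_s},\qquad|\partial_s\partial_vS|=\big|\operatorname{tr}\big((\sigma\rho\sigma-\rho)\mathcal D\Upsilon\big)\big|\le\frac4{v_s}.$$

Integrating the second bound up to $s=\sin^2\theta$ gives $\partial_vS(s,0)\ge g-8\theta\ge g/2$. Concavity gives $S(s,0)\ge S(\rho)$. Taking $v=gv_s/8$, we obtain

$$S(s,v)-S(\rho)\ge\frac{gv}2-\frac{2v^2}{v_s}=\frac{g^2v_s}{32}\ge\kappa\theta^{1.1}.$$

This is (a). ∎

*Proof of Lemma 8.* Let $\Phi$ be the channel in the statement, and put $\rho'=\Phi(\rho)$. The operator $\Omega=(U_+-U_-)/(2\vartheta)$ is a contraction, and $\Phi$ has Kraus operators $(U_++U_-)/2$ and $\vartheta\Omega$.

Let $(\lambda_a,|a\rangle)$ and $(\lambda'_b,|b'\rangle)$ be eigensystems of $\rho$ and $\rho'$. The matrix $P_{ab}=\langle b'|\Phi(|a\rangle\langle a|)|b'\rangle$ is doubly stochastic, so

$$S(\rho')-S(\rho)=\sum_{a,b}P_{ab}\Big(\lambda_a\log\frac{\lambda_a}{\lambda'_b}-\lambda_a+\lambda'_b\Big).$$

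Each bracket is nonnegative, and $P_{ab}\ge\vartheta^2|\langle b'|\Omega|a\rangle|^2$.

Put $\chi=\Omega\rho\Omega^\dagger$. Jensen's operator inequality for contractions [29] gives $\chi\log\chi\le\Omega(\rho\log\rho)\Omega^\dagger$. Therefore

$$S(\rho')-S(\rho)\ge\vartheta^2\big(\operatorname{tr}\chi(\log\chi-\log\rho')-1\big).$$

The hypotheses imply $\operatorname{tr}(\Pi\chi)\ge\kappa/2$ and $\operatorname{tr}(\Pi\rho')\le\theta^\kappa+2\vartheta$. Apply monotonicity of relative entropy to the measurement $\{\Pi,I-\Pi\}$, and use $t\log t\ge-1/e$. This gives

$$\operatorname{tr}\chi(\log\chi-\log\rho')\ge\frac\kappa2\log\frac1{\theta^\kappa+2\vartheta}-\frac2e ,$$

and the lemma follows. ∎
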